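\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,upgreek}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title[The range of an ergodic diffusion operator]{When is the range of an ergodic diffusion operator closed? Sharp thresholds for drifts with power bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\cL$ be a diffusion operator on $\R^m$, $m\ge2$, with a bounded, Lipschitz, uniformly elliptic diffusion matrix and a measurable drift satisfying $b(x)\cdot x\le\gamma_1-\gamma_2|x|^\chi$ and $|b(x)|\le K_b(1+|x|)^\theta$. Let $\mu$ be its invariant probability measure. We find all exponents for which these bounds force the generator to have closed range. In $L^1(\mu)$ the condition is $\theta<2\chi-3$. In $L^p(\mu)$, $1<p<\infty$, it is $\chi>2$ or $(\chi,\theta)=(2,1)$. The line $\theta=2\chi-3$ is also the sharp threshold for ultraboundedness and hyperboundedness in this class. Below it, the ergodic Hamilton-Jacobi-Bellman equation with control in the drift, and with a non-negative locally bounded cost of finite optimal mean, has a corrector in the $L^1$ domain of an optimal generator.
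\end{abstract}

\maketitle

\section{Introduction}

We study the linear ergodic problem with a merely integrable cost,
\begin{equation}\label{eq:problem}
\textit{Given $f\in L^p(\mu)$, find $(c,u)\in\R\times D(\cL^{(p)})$ such that }\; -\cL^{(p)}u+f=c,
\end{equation}
together with its Bellman counterpart. Here $1\le p<\infty$,
\[
\cL\varphi=\tr(a(x)D^2\varphi)+b(x)\cdot\nabla\varphi\quad\text{in }\R^m,
\]
$\mu$ is the invariant probability measure of the associated semigroup $(T_t)$, and $\cL^{(p)}$ is the generator of $(T_t)$ in $L^p(\mu)$. Our assumptions are the following.

\begin{description}
\item[H1] $a$ is symmetric and Lipschitz, with $\underline\Lambda I\le a\le\overline\Lambda I$ and $\underline\Lambda>0$. The drift $b$ is Borel and locally bounded.
\item[H2] $b(x)\cdot x\le\gamma_1-\gamma_2|x|^\chi$, with $\chi,\gamma_1,\gamma_2>0$.
\item[H3] $|b(x)|\le K_b(1+|x|)^\theta$, with $\theta\ge0$.
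\end{description}

They are compatible exactly when $\theta\ge\max\{0,\chi-1\}$. We then call $(\chi,\theta)$ \emph{admissible}, and denote by $\cC_m(\chi,\theta)$ the class of operators satisfying (H1)--(H3).

These are the hypotheses on the dynamics, for a frozen control, in Kouhkouh's duality approach to the ergodic Hamilton-Jacobi-Bellman (HJB) equation \cite{K}. There the corrector is sought in the domain of $\cL^{(1)}$. The proof of \cite[Lemma 4.3]{K} passes from the closure of the range of the operator to the range itself, and \cite[Remark 2.12]{K} proposes to replace polynomial growth of the cost by $f\in L^1(\mu)$. Since a closed operator need not have closed range, this raises a question. \emph{For which $(\chi,\theta)$ do the assumptions force the range to be closed, or equivalently \eqref{eq:problem} to be solvable for every $f$?}

Our \textbf{main results} are as follows. \textit{Let $m\ge2$ and let $(\chi,\theta)$ be admissible.
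\begin{enumerate}[label=(\roman*)]
\item (Closed range, Theorem \ref{thm:range}) The range of $\cL^{(1)}$ is closed for all $\cL\in\cC_m(\chi,\theta)$ if and only if $\theta<2\chi-3$. For $1<p<\infty$, the range of $\cL^{(p)}$ is closed for all such $\cL$ if and only if $\chi>2$ or $(\chi,\theta)=(2,1)$.
\item (Smoothing, Theorems \ref{thm:smooth} and \ref{thm:spiral}) If $\theta<2\chi-3$, every operator in the class satisfies
\[
\log\|T_t\|_{L^1(\mu)\to L^\infty}\le C\,t^{-\frac{\theta+1}{2\chi-3-\theta}},\qquad 0<t\le1,
\]
and the exponent is optimal for the class. All operators in the class are hyperbounded, that is $T_t:L^2(\mu)\to L^4(\mu)$ for large $t$, if and only if $\theta\le2\chi-3$.
\item (HJB equation, Theorem \ref{thm:hjb}) Let $\theta<2\chi-3$, let the diffusion matrix be uncontrolled, and let the data be continuous in a control which ranges over a compact set. If the cost is non-negative, locally bounded and has finite optimal mean, the ergodic HJB equation has a corrector in the $L^1$ domain of an optimal generator. For $\theta\ge2\chi-3$ this can fail even without control.
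\end{enumerate}}

Thus the upper bound (H3) decides the matter in $L^1$, although (H2) with $\chi>2$ already gives uniform ergodicity. For quartic confinement, $\chi=4$, the range is always closed if $\theta<5$ and need not be closed if $\theta=5$. Our counterexamples have $a=I$ and smooth drifts. They do not contradict existence of correctors for the polynomially growing costs which are the main subject of \cite{K}.

\medskip
\textbf{Related results.} For costs of polynomial growth the Poisson equation is solved in \cite{PV}. The existence theory for ergodic HJB equations in local Sobolev spaces is presented in \cite{ABG}. The work closest to ours concerns mapping properties of $(T_t)$.

\noindent\textbullet\quad\textbf{In the reversible case.} The $L^1(\mu)$ spectrum of the Ornstein-Uhlenbeck operator fills a half-plane \cite{DS}. For $b=-\nabla|x|^\chi$, the semigroup is ultrabounded exactly when $\chi>2$, with exponent $\chi/(\chi-2)$ \cite{KKR}. This agrees with (ii) on the edge $\theta=\chi-1$. For gradient drifts, (H2) with $\chi=2$ and a lower bound on the Hessian of the potential give a logarithmic Sobolev inequality \cite{CGW}.

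\noindent\textbullet\quad\textbf{In the non-reversible case.} The criteria known to us which need no formula for $\mu$ compare the drift at two points, or treat it as a perturbation. Ultraboundedness is obtained under a curvature or one-sided Lipschitz bound in \cite{RW,AL}. Hypercontractivity is obtained in \cite{RW} and \cite[Corollary 2.3]{W16} when $\mu(e^{\delta|x|^2})<\infty$ for some $\delta$ above a threshold set by such a bound. The results of \cite{MW}, and of \cite{HKMR} for kinetic equations, assume two-point contraction at large distance; see also \cite{Mo}. Statement (ii) uses no two-point condition. Its proof also removes the threshold on $\delta$ for additive noise under (H2) with $\chi=2$, and so extends the logarithmic Sobolev inequality of \cite{CGW} to non-gradient drifts (Corollary \ref{cor:lsi}).

Geometrically ergodic Markov chains without an $L^2$ spectral gap are given in \cite{KM}. Theorem \ref{thm:loops} gives elliptic diffusions of this kind. It also gives ultrabounded diffusions with $a=I$ whose invariant measure has no Poincar\'e inequality. Wang noted in \cite[\S1]{W16} that no exponentially ergodic non-degenerate diffusion with this defect was then known.

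\medskip
The exponent $2\chi-3$ has a simple explanation. Remaining at distance about $R$ for a long time $t$ has probability at most $\exp(-tR^{2\chi-2}/C)$, whereas the invariant density there is at least $\exp(-CR^{\theta+1})$. A stationary path found at distance $R$ has therefore spent a time at most of order $R^\nu$ at that scale, where
\[
\nu:=\theta+3-2\chi .
\]
These times are summable over dyadic scales when $\nu<0$. The balance between Harnack chains and exit times is in the spirit of lifetime estimates for conditioned Brownian motion \cite{CM,Ba}. To show that it is sharp, we trap the time-reversed diffusion in a long spiral. For $p>1$ we superpose closed loops of probability flux. This uses the fact, basic to the linear programming formulation in \cite{K}, that the stationary equation is linear in the pair (density, flux).

\textbf{Section \ref{sec:survey}} lists the standard facts that we use. \textbf{Section \ref{sec:prelim}} proves the basic estimates. \textbf{Section \ref{sec:main}} treats smoothing, the two counterexamples, the range, and finally the HJB equation.

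\section{Survey of known results}\label{sec:survey}

We write $\Pi f=\mu(f)=\int f\,d\mu$. The norms $\|\cdot\|_p$ and $\|\cdot\|_{p\to q}$ refer to $\mu$. A constant is \emph{structural} if it depends only on $m$ and the constants in (H1)--(H3), including the Lipschitz constant of $a$. For admissible exponents $\nu\ge2-\chi$. Hence $\nu<0$ implies $\chi>2$, and $\nu=0$ implies $\chi>2$ or $(\chi,\theta)=(2,1)$.

\subsection{The semigroup}\label{sec:semigroup}
Assume (H1) and (H2). The following facts can be found in \cite{BRS,BKRS,LST}; see also \cite[\S2.2]{K}. The operator $\cL$ defines a non-explosive, irreducible, strong Feller diffusion $(X_t)$, and $T_tf(x)=\EE_xf(X_t)$. The equation $\cL^*\mu=0$ has a unique probability solution. This measure is invariant and has a continuous positive density $\rho$. The operator $\cL^{(1)}$ is the closure of $(\cL,C_0^\infty)$. By Doob's theorem, $T_tf(x)\to\mu(f)$ for every $x$ and every bounded Borel $f$. Hence $T_t\to\Pi$ strongly in $L^p(\mu)$ for $p<\infty$. It\^o's formula holds for functions in $W^{2,q}_{\rm loc}$, $q>m$ \cite[\S2.10]{Kr}.

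\subsection{Local estimates}\label{sec:local}
Put $\tilde b=b-\dv a$. The density $\rho$, and $w(t,x)=T_tf(x)$ for bounded Borel $f$ and $t>0$, are weak solutions of
\[
\dv(a\nabla\rho-\tilde b\rho)=0,\qquad \partial_tw=\dv(a\nabla w)+\tilde b\cdot\nabla w .
\]
They satisfy the local boundedness and H\"older estimates and, when non-negative, the Harnack inequality \cite[Chapter 8]{GT}, \cite{AS}. On a ball or cylinder of radius $\delta$, the constants depend only on $m$, the ellipticity, and a bound for $\delta\sup|\tilde b|$ on a fixed dilate. Under (H3) they are therefore structural around $x$ when $\delta\le(1+|x|)^{-\theta}$. In particular, for such $\delta$, for $\delta^2<t$ and for $f\ge0$,
\begin{equation}\label{eq:moser}
T_tf(x)\le C\delta^{-m-2}\int_{t-\delta^2}^t\int_{B_\delta(x)}T_sf(y)\,dy\,ds .
\end{equation}

\subsection{One-sided Lipschitz drifts}
This subsection is used only in Corollary \ref{cor:lsi}. Suppose $a=I$, $b\in C^1$ and
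\begin{equation}\label{eq:osl}
(b(x)-b(y))\cdot(x-y)\le K|x-y|^2\qquad\text{for all }x,y .
\end{equation}
Then for each $t>0$ there is $C_t$ for which Wang's Harnack inequality and the local logarithmic Sobolev inequality of Bakry and \'Emery hold \cite[\S2.3]{W14}:
\begin{align}
(T_tf(x))^2&\le e^{C_t|x-y|^2}\,T_tf^2(y), && f\text{ bounded Borel},\label{eq:wang}\\
T_t(f^2\log f^2)&\le T_tf^2\log T_tf^2+C_t\,T_t|\nabla f|^2, && f\in C_0^\infty .\label{eq:locallsi}
\end{align}

\section{Preliminary results}\label{sec:prelim}

The first two lemmas are standard semigroup arguments.

\begin{lemma}\label{lem:range}
Assume (H1), (H2) and $1\le p<\infty$. The range of $\cL^{(p)}$ is closed if and only if \eqref{eq:problem} is solvable for every $f\in L^p(\mu)$. In that case
\begin{equation}\label{eq:apriori}
\|u-\Pi u\|_p\le C\|\cL^{(p)}u\|_p\qquad\text{for all }u\in D(\cL^{(p)}).
\end{equation}
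If $\|T_t-\Pi\|_{p\to p}\to0$, then the convergence is exponential and the range is closed.
\end{lemma}

\begin{proof}
Functions in the range have mean zero, and $\cL^{(p)}\int_0^tT_sf\,ds=T_tf-f\to\Pi f-f$. So the closure of the range is the space of functions of mean zero, which gives the equivalence. The kernel consists of the constants, so \eqref{eq:apriori} follows from the open mapping theorem. Finally, $\|T_t-\Pi\|_{p\to p}$ is submultiplicative in $t$. If it tends to zero it does so exponentially, and then $c=\mu(f)$ and $u=-\int_0^\infty(T_t-\Pi)f\,dt$ solve \eqref{eq:problem}.
\end{proof}

\begin{lemma}\label{lem:compact}
Assume (H1), (H2) and $1\le p<q\le\infty$. Then $\|T_t-\Pi\|_{q\to p}\to0$. If moreover $\|T_s\|_{p\to q}<\infty$ for some $s$, then $\|T_t-\Pi\|_{p\to q}\to0$.
\end{lemma}

\begin{proof}
By \S\ref{sec:local} and the positivity of $\rho$, the image under $T_1$ of the unit ball of $L^q(\mu)$ is locally bounded and locally equicontinuous. It is also bounded in $L^q(\mu)$, hence relatively compact in $L^p(\mu)$. The strong convergence $T_t\to\Pi$ is uniform on compact sets, which proves the first claim. For the second, write $T_{t+2s}-\Pi=T_s(T_t-\Pi)T_s$.
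\end{proof}

The lower bound on $\rho$ in the next lemma is of a known type \cite{MPR,BKRS}.

\begin{lemma}\label{lem:point}
Assume (H1)--(H3). There is a structural $C$ such that $\mu(|x|^\chi)\le C$ and, for all $x$, all $t>0$ and all bounded Borel $f$,
\[
\rho(x)\ge e^{-C(1+|x|)^{\theta+1}},\qquad
|T_tf(x)|\le(t\wedge1)^{-m/2}e^{C(1+|x|)^{\theta+1}}\|f\|_1 .
\]
\end{lemma}

\begin{proof}
Since $\cL|x|^2\le2m\overline\Lambda+2\gamma_1-2\gamma_2|x|^\chi$, It\^o's formula gives $\EE_0\int_0^t|X_s|^\chi ds\le Ct$. Letting $t\to\infty$ yields the moment bound. Consequently $\rho(x_0)\ge1/C$ at some point with $|x_0|\le C$. Join $x_0$ to $x$ by a chain of at most $C(1+|x|)^{\theta+1}$ overlapping balls of radius $C^{-1}(1+|x|)^{-\theta}$. The Harnack inequality on each ball gives the lower bound for $\rho$.

Now apply \eqref{eq:moser} to $|f|$ with $\delta=\frac12\min\{\sqrt t,(1+|x|)^{-\theta}\}$. Since $\mu(T_s|f|)=\|f\|_1$, we obtain $|T_tf(x)|\le C\delta^{-m}\|f\|_1/\inf_{B_1(x)}\rho$, and the last claim follows.
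\end{proof}

Let $\tau_R$ be the first time at which $|X_t|\le R$. The next estimate sets $\chi$ against $\theta$.

\begin{proposition}\label{prop:key}
Assume (H1)--(H3) with $\chi>2$. There are structural $C_1,c_1>0$ and $R_*\ge1$ such that, for $R\ge R_*$, $t>0$ and bounded Borel $f$,
\begin{gather}
\sup_x\PP_x(\tau_R>t)\le\exp\big(C_1R^\chi-2c_1tR^{2\chi-2}\big),\label{eq:hit}\\
\|T_tf\|_\infty\le e^{C_1R^{\theta+1}}\Big((t\wedge1)^{-m/2}\|f\|_1+e^{-c_1tR^{2\chi-2}}\|f\|_\infty\Big).\label{eq:key}
\end{gather}
\end{proposition}

\begin{proof}
Let $\delta=\gamma_2/(4\overline\Lambda)$. For $r=|x|\ge R$ put
\[
W(x)=e^{\psi(r)},\qquad \psi(r)=\delta R^{2\chi-2}\int_R^rs^{1-\chi}\,ds .
\]
Then $0\le\psi\le\delta R^\chi/(\chi-2)$, $0\le\psi'\le\delta r^{\chi-1}$ and $\psi''\le0$. If $R_*^\chi\ge4(m\overline\Lambda+\gamma_1)/\gamma_2$, we have for $r\ge R$
\[
\frac{\cL W}{W}\le\psi'\Big(\overline\Lambda\psi'+\frac{m\overline\Lambda+\gamma_1}{r}-\gamma_2r^{\chi-1}\Big)
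\le-\frac{\gamma_2}2\,\psi'r^{\chi-1}=-\frac{\gamma_2\delta}{2}R^{2\chi-2}.
\]
With $c_1=\gamma_2\delta/4$, the process $e^{2c_1tR^{2\chi-2}}W(X_t)$ stopped at $\tau_R$ is a supermartingale. This gives \eqref{eq:hit}. By the strong Markov property,
\[
T_tf(x)=\EE_x\big[T_{t-\tau_R}f(X_{\tau_R});\,\tau_R\le t/2\big]+\EE_x\big[T_{t/2}f(X_{t/2});\,\tau_R>t/2\big].
\]
Bound the first term by Lemma \ref{lem:point} and the second by \eqref{eq:hit}. Since $\chi\le\theta+1$, we obtain \eqref{eq:key} after enlarging $C_1$.
\end{proof}

For $\chi=2$ we use the following substitute, in which $C_0$ may be arbitrarily large.

\begin{proposition}\label{prop:gauss}
Assume (H1), and (H2) with $\chi=2$. Suppose that for some $C_0$
\begin{equation}\label{eq:rough}
|T_1f(x)|\le e^{C_0(1+|x|^2)}\|f\|_2\qquad\text{for all $x$ and all bounded Borel $f$}.
\end{equation}
Then, for any $1<p<q<\infty$, we have $\|T_t\|_{p\to q}<\infty$ for all large $t$.
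\end{proposition}

\begin{proof}
Let $\delta=\gamma_2/(4\overline\Lambda)$, fix $t$, and put $\beta(s)=\delta e^{-\gamma_2(t-s)}$ for $0\le s\le t$. Then
\[
(\partial_s+\cL)e^{\beta|x|^2}\le2(m\overline\Lambda+\gamma_1)\,\beta\,e^{\beta|x|^2}.
\]
As $\int_0^t\beta\le\delta/\gamma_2$, It\^o's formula gives, with $C$ independent of $t$,
\begin{equation}\label{eq:gaussmoment}
T_t\big(e^{\delta|\cdot|^2}\big)(x)\le C\exp\big(\delta e^{-\gamma_2t}|x|^2\big).
\end{equation}
Taking $x=0$ and $t\to\infty$ shows that $\mu(e^{\delta|x|^2})<\infty$.

Let $\|f\|_2\le1$ and $g=|T_1f|$. Choose $\eta\in(0,1)$ with $2\eta C_0\le\delta$. Using \eqref{eq:rough} only on the factor $g^\eta$, we get $g\le Cg^{1-\eta}e^{\delta|x|^2/2}$. By the Cauchy-Schwarz inequality,
\[
|T_{t+1}f|\le T_tg\le C\big(T_tg^{2-2\eta}\big)^{1/2}\big(T_te^{\delta|\cdot|^2}\big)^{1/2}.
\]
The first factor has norm at most $1$ in $L^{2/(1-\eta)}(\mu)$, because $\|g\|_2\le1$. By \eqref{eq:gaussmoment}, the second belongs to $L^N(\mu)$ with $N=2e^{\gamma_2t}$. Hence $\|T_{t+1}\|_{2\to q_0}<\infty$ with $2/q_0=1-\eta+e^{-\gamma_2t}$, and $q_0>2$ for large $t$. Interpolating with the contraction property in $L^1$ and $L^\infty$, and iterating, gives all $1<p<q<\infty$.
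\end{proof}

\section{Main results}\label{sec:main}

\subsection{Smoothing}

Recall that $\nu=\theta+3-2\chi$.

\begin{theorem}\label{thm:smooth}
Let $m\ge1$ and $\cL\in\cC_m(\chi,\theta)$.
\begin{enumerate}[label=(\roman*)]
\item If $\nu<0$, there are structural $C,\varepsilon,\omega>0$ such that
\begin{align}
\log\|T_t\|_{1\to\infty}&\le Ct^{-(\theta+1)/|\nu|}&&\text{for }0<t\le1,\label{eq:ultra}\\
T_3f(x)&\ge\varepsilon\mu(f)&&\text{for all $x$ and all Borel }f\ge0,\label{eq:minor}\\
\|T_t-\Pi\|_{1\to\infty}&\le Ce^{-\omega t}&&\text{for }t\ge1.\label{eq:decay}
\end{align}
\item If $\nu=0$ and $1<p<q<\infty$, then $\|T_t\|_{p\to q}<\infty$ for all large $t$. If also $\chi>2$, one may take $q=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Step 1. (Proof of \eqref{eq:ultra})}\\
Fix $R\ge R_*$ and set $R_j=2^jR$, $y_j=R_j^{\theta+1}$ and $t_j=KR_j^\nu$, where $K\ge1$. Then $t_jR_j^{2\chi-2}=Ky_j$ and $(t_j\wedge1)^{-m/2}\le R_j^{|\nu|m/2}$. By \eqref{eq:key}, with $C_2$ independent of $K$,
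\[
\|T_{t_j}f\|_\infty\le e^{C_2y_j}\|f\|_1+e^{-(c_1K-C_1)y_j}\|f\|_\infty .
\]
Choose $K$ so that $c_1K-C_1\ge2^{\theta+1}(C_2+1)$. The last coefficient is then at most $e^{-(C_2+1)y_{j+1}}$. Apply the inequality to $T_{t_0}T_{t_1}\cdots T_{t_n}f$ for $j=0,\dots,n$ in turn, use the contraction property in $L^1$ and $L^\infty$, and let $n\to\infty$. For $t=\sum_jt_j=KR^\nu/(1-2^\nu)$ this yields
\[
\|T_t\|_{1\to\infty}\le e^{C_2y_0}+\sum_{j\ge1}e^{-y_j}\le e^{C_2R^{\theta+1}}+1 .
\]
This proves \eqref{eq:ultra} for small $t$. The norm is non-increasing in $t$, so \eqref{eq:ultra} holds on $(0,1]$.

\textit{Step 2. (Proof of \eqref{eq:minor} and \eqref{eq:decay})}\\
Let $M$ be the structural bound for $\|T_1\|_{1\to\infty}$. By Lemma \ref{lem:point} and \eqref{eq:hit}, there is a structural $R$ with $\mu(|x|>R)\le1/(2M)$ and $\sup_x\PP_x(\tau_R>1)\le1/2$. For bounded $f\ge0$,
\[
\mu(f)=\mu(T_1f)\le\sup_{B_R}T_1f+\tfrac12\mu(f).
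\]
The parabolic Harnack inequality then gives $T_sf\ge2\varepsilon\mu(f)$ on $\overline B_R$ for $2\le s\le3$. The strong Markov property at $\tau_R$ yields \eqref{eq:minor}, which extends to unbounded $f\ge0$ by monotone convergence.

The operator $T_3-\varepsilon\Pi$ is thus positive, has norm $1-\varepsilon$ in $L^1(\mu)$, and agrees with $T_3$ on functions of mean zero. Hence $\|T_{3n}-\Pi\|_{1\to1}\le2(1-\varepsilon)^n$. Composing with $T_1$ gives \eqref{eq:decay}.

\textit{Step 3. (The critical line)}\\
If $(\chi,\theta)=(2,1)$, Lemma \ref{lem:point} gives \eqref{eq:rough}, and Proposition \ref{prop:gauss} applies. Otherwise $\chi>2$ and $2\chi-2=\theta+1$. Let $t\ge1$ and $\mu(E)>0$. Use \eqref{eq:key} with $R^{\theta+1}=R_*^{\theta+1}+(c_1t)^{-1}\log(1/\mu(E))$ to obtain
\[
\|T_t\one_E\|_\infty\le C\mu(E)^{1-C_1/(c_1t)} .
\]
If $\|f\|_p\le1$, then $|f|\le1+\int_1^\infty\one_{\{|f|>z\}}dz$ and $\mu(|f|>z)\le z^{-p}$. So $\|T_t\|_{p\to\infty}$ is finite as soon as $p(1-C_1/(c_1t))>1$.
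\end{proof}

\subsection{Two counterexamples}

It suffices to construct the examples in $\R^2$. For $m>2$, add independent coordinates $z\in\R^{m-2}$ with unit diffusion matrix and drift $-(1+|z|^2)^{(\chi-2)/2}z$. This preserves (H1)--(H3). The invariant measure is a product, and on functions of the first two coordinates the semigroup acts as the planar one. All conclusions below therefore pass to $\R^m$.

In the plane we use polar coordinates $(r,\phi)$ and $\nabla^\perp=(-\partial_2,\partial_1)$, so that $x\cdot\nabla^\perp V=-\partial_\phi V$.

\subsubsection{A spiral which slows the reversed process}

\begin{theorem}\label{thm:spiral}
Let $m\ge2$ and let $(\chi,\theta)$ be admissible. There is $\cL\in\cC_m(\chi,\theta)$, with $a=I$ and $b$ smooth, which has the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $\nu<0$, then $\log\|T_t\|_{1\to\infty}\ge C^{-1}t^{-(\theta+1)/|\nu|}$ for all small $t$.
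\item If $\nu\ge0$, then $\|T_t\|_{1\to q}=\infty$ for all $t>0$ and $q>1$. Moreover, \eqref{eq:problem} with $p=1$ has no solution for some non-negative, locally bounded $f\in L^1(\mu)$.
\item If $\nu>0$, then $\|T_t\|_{p\to q}=\infty$ for all $t>0$ and $1\le p<q\le\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\sigma=\min\{\theta+1-\chi,(\chi-1)^+\}\in[0,\chi)$ and $\nu'=\sigma+2-\chi$. Then $\nu'=\nu$ if $\nu\le0$, and $\nu'>0$ if $\nu>0$.

\textit{Step 1. (The drift)}\\
Suppose first that $\sigma>0$. Choose a smooth $2\pi$-periodic function $h$ with mean value $1/\chi$, such that $h'\ge-1$ everywhere and $h'=-1$ on $[-1,1]$. The condition on the mean gives a smooth $2\pi$-periodic $k$ with $\chi h(\xi)+\sigma k'(\xi)=1+\sin\xi$. For $r\ge1$ define
\[
V=\frac{\sigma}{\chi+\sigma}r^{\chi+\sigma}+r^\chi h(\xi)+r^{\chi-\sigma}k(\xi),\qquad \xi=r^\sigma-\phi\pmod{2\pi},
\]
where we take $\xi\in(-\pi,\pi]$. If $\sigma=0$, put $V=r^\chi$ and $\xi\equiv0$ instead. Extend $V$ smoothly to $\R^2$, and set
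\[
b=-\nabla V+\nabla^\perp V,\qquad \hat b=-\nabla V-\nabla^\perp V .
\]
We have $V\sim v_0r^{\chi+\sigma}$ at infinity, with $v_0>0$. The field $e^{-V}\nabla^\perp V$ is divergence free. So $e^{-V}dx$ solves the stationary equation, and $\hat\cL=\Delta+\hat b\cdot\nabla$ is the formal adjoint of $\cL$ with respect to this measure.

For large $r$ we have $|b|\le Cr^{\chi+\sigma-1}$, which gives (H3). For $\sigma=0$, (H2) is clear. For $\sigma>0$,
\begin{align*}
r\partial_rV&=\sigma r^{\chi+\sigma}(1+h'(\xi))+r^\chi(1+\sin\xi)+O(r^{\chi-\sigma}),\\
\partial_\phi V&=-r^\chi h'(\xi)+O(r^{\chi-\sigma}).
\end{align*}
Hence, for large $r$,
\[
-x\cdot b=r\partial_rV+\partial_\phi V=r^\chi\big[(\sigma r^\sigma-1)(1+h')+2+\sin\xi\big]+O(r^{\chi-\sigma})\ge\tfrac12r^\chi .
\]
So (H2) holds, and $\mu$ is proportional to $e^{-V}dx$. In the spiral channel $\{|\xi|\le1\}$ we have $h'=-1$, and the same formulas give
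\begin{equation}\label{eq:channel}
|\hat b|\le Cr^{\chi-1},\qquad x\cdot\hat b=-r\partial_rV+\partial_\phi V=-r^\chi\sin\xi+O(r^{\chi-\sigma}).
\end{equation}

\textit{Step 2. (The reversed process is slow)}\\
If $\sigma>0$, then $r^\sigma-\xi$ is a smooth branch of the angle $\phi$ on the channel, and we put $U=\sigma^{-1}\log(r^\sigma-\xi)$ there. If $\sigma=0$, put $U=\log r$. In both cases, for $|\xi|\le1$ and large $r$,
\begin{equation}\label{eq:U}
U=\log r+o(1),\qquad|\nabla U|\le Cr^{-1-\sigma},\qquad|\hat\cL U|\le C_3r^{-\nu'} .
\end{equation}
Fix $\lambda>1$ and define
\begin{gather*}
E_R=\{R\le r\le R+1,\ |\xi|\le\tfrac12\},\qquad F_R=\{R/\lambda<r<\lambda R\},\\
t_R=(2C_3)^{-1}\lambda^{-|\nu'|}(\log\lambda)\,R^{\nu'} .
\end{gather*}
Start the diffusion generated by $\hat\cL$ in $E_R$, and let $\tau$ be its exit time from $G=F_R\cap\{|\xi|<1\}$. We claim that $\PP(\tau\le t_R)\to0$ as $R\to\infty$, uniformly in the starting point. From here on constants may depend on $\lambda$.

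Consider first exit through $|\xi|=1$, which can occur only if $\sigma>0$. By \eqref{eq:channel} and $\sigma<\chi$, we have on $G$
\[
\hat\cL\xi=-\sigma r^{\chi+\sigma-2}\sin\xi+O(R^{\chi-2}),\qquad|\nabla\xi|^2\le CR^{2\sigma-2}.
\]
Let $D=R^{(\chi-\sigma)/2}$ and $Z=\cosh(D\xi)$. Where $\frac12\le|\xi|\le1$, for large $R$,
\[
\hat\cL Z\le DZ\big(-C^{-1}R^{\chi+\sigma-2}+CDR^{2\sigma-2}\big)\le0 .
\]
Where $|\xi|\le\frac12$, we have $\hat\cL Z\le R^C\cosh(D/2)$. By Dynkin's formula, this kind of exit occurs by time $t_R$ with probability at most $(1+R^Ct_R)\cosh(D/2)/\cosh D$, which tends to zero.

Exit through $\partial F_R$ requires $U$ to change by at least $\log\lambda-o(1)$. By \eqref{eq:U}, up to time $\tau\wedge t_R$ the drift part of $U$ contributes at most $\frac12\log\lambda$. The martingale part has variance at most $CR^{-2-2\sigma}t_R=O(R^{-\chi-\sigma})$. This proves the claim.

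The Dirichlet semigroups of $\cL$ and $\hat\cL$ on the annulus $F_R$ are adjoint with respect to $\mu$, and the first is dominated by $T_t$. The claim therefore implies
\begin{equation}\label{eq:slow}
\int_{F_R}T_t\one_{E_R}\,d\mu\ge(1-o(1))\,\mu(E_R)\qquad\text{uniformly for }0\le t\le t_R .
\end{equation}

\textit{Step 3. (Operator norms)}\\
The set $E_R$ has area at least $R$. Thus
\[
\log\mu(E_R)\ge-(v_0+o(1))R^{\chi+\sigma},\qquad\log\mu(F_R)\le-(v_0-o(1))(R/\lambda)^{\chi+\sigma}.
\]
The left side of \eqref{eq:slow} is at most $\|T_t\|_{p\to q}\,\mu(E_R)^{1/p}\mu(F_R)^{1-1/q}$. Hence, for $t\le t_R$,
\[
\log\|T_t\|_{p\to q}\ge v_0R^{\chi+\sigma}\Big[\Big(1-\frac1q\Big)\lambda^{-\chi-\sigma}-\Big(1-\frac1p\Big)-o(1)\Big].
\]
If $\nu<0$, then $\chi+\sigma=\theta+1$, and the choice $\lambda=2$, $p=1$, $q=\infty$, $t=t_R$ gives (i). If $\nu>0$, choose $\lambda$ so close to $1$ that the bracket has a positive limit. Since $t_R\to\infty$, this gives (iii). If $\nu\ge0$ and $t$ is given, choose $\lambda$ so that $t\le t_R$ for all large $R$. With $p=1$ this gives the first part of (ii).

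\textit{Step 4. (A cost with no corrector in the domain)}\\
Let $\nu\ge0$, $S_t=\int_0^t(T_s-\Pi)\,ds$ and $f_R=\one_{E_R}/\mu(E_R)$. Note that $f_R$ does not depend on $\lambda$. Given $t$, choose $\lambda$ as at the end of Step 3. Integrating $S_tf_R$ over $F_R$ and using \eqref{eq:slow}, we find $\liminf_{R\to\infty}\|S_tf_R\|_1\ge t$.

The functions $f_R$, for large integers $R$, form a bounded subset of the Fr\'echet space $L^1(\mu)\cap L^\infty_{\rm loc}$. By the Banach-Steinhaus theorem, some $f$ in this space satisfies $\sup_t\|S_tf\|_1=\infty$. Replacing $f$ by $f^+$ or $f^-$, we may assume $f\ge0$. A solution of \eqref{eq:problem} would give $S_tf=T_tu-u$, which is bounded in $L^1(\mu)$. So there is none.
\end{proof}

\subsubsection{Loops of flux which flatten the density}

\begin{theorem}\label{thm:loops}
Let $m\ge2$ and let $(\chi,\theta)$ be admissible. There is $\cL\in\cC_m(\chi,\theta)$, with $a=I$ and $b$ smooth, for which the Poincar\'e inequality $\|u-\Pi u\|_2\le C\|\nabla u\|_2$ fails. If $\chi<2$, or if $\chi=2$ and $\theta>1$, then in addition the range of $\cL^{(p)}$ is not closed for any $p\in[1,\infty)$.
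\end{theorem}

\begin{proof}
We use one of two sets of parameters.
\begin{enumerate}[label=(\alph*)]
\item If $\chi=2$ and $\theta>1$, fix $\kappa\in(2,\theta+1)$ and let $\ell_n=n$.
\item In all other cases, let $\kappa=\chi$ and $\ell_n=1$.
\end{enumerate}
Put $M=4e^{8\chi}$, $R_n=e^{n^3}$, $\lambda_n=e^{4\ell_n}$ and $r_n^\pm=\lambda_n^{\pm1}R_n$. We consider only $n\ge n_0$, with $n_0$ large. The annuli $\Omega_n=\{r_n^-\le r\le r_n^+\}$ are then disjoint, and $\lambda_n=R_n^{o(1)}$. We take $\phi\in(-\pi,\pi]$.

\textit{Step 1. (Density and flux)}\\
Let $g$ be smooth and $2\pi$-periodic, with $0\le g\le1$, $g=1$ for $|\phi|\le\frac12$ and $g=0$ for $1\le|\phi|\le\pi$. Let $\rho_0$ be smooth, positive, and equal to $\exp(-r^\chi-Mg(\phi)r^\kappa)$ for $r\ge1$. In that region
\begin{equation}\label{eq:background}
x\cdot\nabla\rho_0\le-\chi r^\chi\rho_0,\qquad r|\nabla\rho_0|\le Cr^\kappa\rho_0 .
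\end{equation}
The loops are the level curves of $\xi_n=\ell_n^{-1}\log(r/R_n)+\sin\phi$. We have
\[
\{|\xi_n|\le3\}\subset\Omega_n,\qquad r|\nabla\xi_n|\le2,\qquad x\cdot\nabla\xi_n=\ell_n^{-1},\qquad x\cdot\nabla^\perp\xi_n=-\cos\phi .
\]
Fix smooth even functions $\psi,\zeta:\R\to[0,1]$, monotone on $[0,\infty)$. Let $\psi=0$ on $[0,1]$ and $\psi=1$ on $[2,\infty)$, and let $\zeta=1$ on $[0,2]$ and $\zeta=0$ on $[3,\infty)$. Set
\[
\varepsilon_n=e^{-2(r_n^+)^\chi},\qquad N_n=2(M+1)(r_n^+)^\kappa,\qquad P_n=\zeta e^{-N_n\psi}.
\]
The function $|P_n'|$ is smooth, because $P_n'$ vanishes near $0$ and has one sign on each half-line. Define
\[
\rho_n=\varepsilon_nr^{-\chi}P_n(\xi_n),\qquad
J_n=2\varepsilon_n\big(P_n(\xi_n)+(r_n^-)^{-\chi}|P_n'(\xi_n)|\big)\nabla^\perp\xi_n ,
\]
and $\Phi_n=\nabla\rho_n+J_n$. These are smooth and supported in $\Omega_n$, and $\dv J_n=0$. Finally let
\[
\bar\rho=\rho_0+\sum_{n\ge n_0}\rho_n,\qquad b=\frac1{\bar\rho}\Big(\nabla\rho_0+\sum_{n\ge n_0}\Phi_n\Big).
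\]
Then $\bar\rho$ is integrable and $\dv(\nabla\bar\rho-b\bar\rho)=0$. Once (H2) is checked, $\mu$ is thus proportional to $\bar\rho\,dx$.

\textit{Step 2. (Verification of (H2) and (H3))}\\
Outside the annuli, \eqref{eq:background} suffices. On $\{|\phi|\le1,\ |\xi_n|\le2\}$ we have $\cos\phi\ge\frac12$ and $|P_n'|\le CN_nP_n$. Therefore, on this set,
\begin{gather*}
x\cdot\Phi_n\le\varepsilon_n(r_n^-)^{-\chi}|P_n'|-\varepsilon_n\big(P_n+(r_n^-)^{-\chi}|P_n'|\big)=-r^\chi\rho_n,\\
r|\Phi_n|\le C\lambda_n^{2\chi}N_n\rho_n\le C\lambda_n^{2\chi+2\kappa}r^\kappa\rho_n\le Cr^{\theta+1}\rho_n .
\end{gather*}
The last inequality uses $\kappa<\theta+1$ in case (a), and the boundedness of $\lambda_n$ in case (b). Adding \eqref{eq:background} gives the required bounds on this set.

On the rest of $\Omega_n$ the background dominates. If $|\phi|\ge1$, then $\rho_n+r|\Phi_n|\le CN_n\varepsilon_n$ and $\rho_0\ge\varepsilon_n^{1/2}$. If $|\xi_n|\ge2$, then $\rho_n+r|\Phi_n|\le Ce^{-N_n}$ and $\rho_0\ge e^{-N_n/2}$. In both cases $\rho_n+r|\Phi_n|\le o(1)\rho_0$ as $n\to\infty$, so \eqref{eq:background} again gives (H2) and (H3).

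\textit{Step 3. (Test functions)}\\
Let $Q_n=\{|\phi|\le\frac12,\ |\xi_n|\le1\}$. On $Q_n$ we have $P_n(\xi_n)=1$ and $\rho_0\le e^{-M(r_n^-)^\kappa}\le\varepsilon_n^2$. This last bound follows from $\kappa>\chi$ in case (a), and from the choice of $M$ in case (b). So $\rho_0/\rho_n$ is smaller there than any power of $1/R_n$, and
\[
\bar\rho=(1+o(1))\,\varepsilon_nr^{-\chi},\qquad b=2r^\chi\nabla^\perp\xi_n+O(1/r)\qquad\text{on }Q_n .
\]
Fix a non-zero $\eta\in C_0^\infty(-\frac12,\frac12)$ and put $u_n=\eta(\phi)\eta(\xi_n)$. This is a smooth function supported in $Q_n$. Since $\nabla^\perp\xi_n\cdot\nabla\xi_n=0$ and $\nabla^\perp\xi_n\cdot\nabla\phi=1/(\ell_nr^2)$,
\begin{equation}\label{eq:test}
|\nabla u_n|\le\frac Cr\,\one_{Q_n},\qquad|\cL u_n|\le C\Big(\frac{r^{\chi-2}}{\ell_n}+\frac1{r^2}\Big)\one_{Q_n}.
\end{equation}
In the coordinates $(\xi_n,\phi)$, the set $Q_n$ is a fixed rectangle and $u_n$ is a fixed non-constant function. The density of $\mu$ in these coordinates is comparable to $\varepsilon_n\ell_nr^{2-\chi}$. Its maximum and minimum on $Q_n$ have a bounded ratio, because either $\chi=2$ or $\lambda_n$ is bounded. Hence
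\[
\|u_n-\Pi u_n\|_p\ge C^{-1}\mu(Q_n)^{1/p}.
\]
With \eqref{eq:test}, this rules out the Poincar\'e inequality. If $\chi<2$, or in case (a), it also rules out \eqref{eq:apriori}. By Lemma \ref{lem:range} the range is then not closed.
\end{proof}

\subsection{The range of the generator}

We can now answer the question posed in the introduction.

\begin{theorem}\label{thm:range}
Let $m\ge2$, let $(\chi,\theta)$ be admissible, and let $1\le p<\infty$. The following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For every $\cL\in\cC_m(\chi,\theta)$, the range of $\cL^{(p)}$ is closed.
\item For every $\cL\in\cC_m(\chi,\theta)$, $\|T_t-\Pi\|_{p\to p}$ decays exponentially.
\item Either $p=1$ and $\theta<2\chi-3$; or $p>1$ and $\chi>2$; or $p>1$ and $(\chi,\theta)=(2,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{lem:range} shows that (ii) implies (i). If (iii) fails, then (i) fails, by Theorem \ref{thm:spiral}(ii) for $p=1$ and by Theorem \ref{thm:loops} for $p>1$.

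Assume (iii). By Lemma \ref{lem:range} it is enough to show that $\|T_t-\Pi\|_{p\to p}\to0$. For $p=1$ use \eqref{eq:decay}. For $p>1$ and $(\chi,\theta)=(2,1)$, use Theorem \ref{thm:smooth}(ii) and Lemma \ref{lem:compact}. The remaining case is the classical one of uniform ergodicity. If $\chi>2$, apply \eqref{eq:key} with $R=R_*$ and $t\ge1$ to $(T_t-\Pi)f$. By Lemma \ref{lem:compact},
\[
\|T_{2t}-\Pi\|_{\infty\to\infty}\le C\big(\|T_t-\Pi\|_{\infty\to1}+2e^{-c_1t}\big)\longrightarrow0 .
\]
Interpolation with $\|T_{2t}-\Pi\|_{1\to1}\le2$ gives the claim for $p>1$.
\end{proof}

\begin{remark}
The restriction $m\ge2$ is needed. On the line the semigroup is symmetric, so $\|T_t-\Pi\|_{1\to1}=\|T_t-\Pi\|_{\infty\to\infty}$. Then $\chi>2$ gives a closed range in $L^1(\mu)$ for every $\theta$.
\end{remark}

\subsection{The ergodic HJB equation}

Let $A\subset\R^k$ be compact, and let
\[
\cL_\alpha\varphi=\tr(a(x)D^2\varphi)+b(x,\alpha)\cdot\nabla\varphi,\qquad\alpha\in A .
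\]
We assume that $b$ and the cost $f$ are Borel in $x$ and continuous in $\alpha$, and that (H1)--(H3) hold uniformly in $\alpha$. A \emph{feedback} is a Borel map $\upalpha:\R^m\to A$. It defines an operator $\cL_\upalpha\in\cC_m(\chi,\theta)$, with semigroup $T^\upalpha_t$ and invariant measure $\mu_\upalpha$, and a cost $f_\upalpha=f(\cdot,\upalpha(\cdot))$. Structural constants do not depend on $\upalpha$. The optimal mean cost, which is the primal value in \cite{K}, is
\[
c_*=\inf_\upalpha\mu_\upalpha(f_\upalpha).
\]

\begin{theorem}\label{thm:hjb}
In this setting let $\theta<2\chi-3$, let $f\ge0$ be locally bounded on $\R^m\times A$, and suppose $c_*<\infty$. There is a function $u$, bounded above and belonging to $W^{2,q}_{\rm loc}(\R^m)$ for all $q<\infty$, such that
\begin{equation}\label{eq:hjb}
\min_{\alpha\in A}\{-\cL_\alpha u(x)+f(x,\alpha)\}=c_*\qquad\text{a.e. in }\R^m .
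\end{equation}
Every feedback $\upalpha$ which attains this minimum a.e. satisfies, with a structural $C$,
\[
\mu_\upalpha(f_\upalpha)=c_*,\qquad u\in D(\cL^{(1)}_\upalpha),\qquad\cL^{(1)}_\upalpha u=f_\upalpha-c_*,\qquad\|u-\mu_\upalpha(u)\|_{L^1(\mu_\upalpha)}\le Cc_* .
\]
If $m\ge2$ and $(\chi,\theta)$ is admissible with $\theta\ge2\chi-3$, the conclusion fails for some data with $A$ a single point.
\end{theorem}

\begin{proof}
The last statement is Theorem \ref{thm:spiral}(ii). For the rest we follow the vanishing discount method (see \cite{ABG}), with bounds supplied by Theorem \ref{thm:smooth}. Minimizing feedbacks exist by measurable selection.

\textit{Step 1. (Discounted problems)}\\
Put $f^n=f\wedge n$. The equation
\[
\min_{\alpha\in A}\{\cL_\alpha v_n+f^n(\cdot,\alpha)\}=v_n/n
\]
has a bounded solution lying in every $W^{2,q}_{\rm loc}$. Indeed, on a ball it is semilinear and Lipschitz in the gradient. Its solution with zero boundary data lies between $0$ and $n^2$, and interior estimates allow the radius to tend to infinity.

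By It\^o's formula, $v_n\le\int_0^\infty e^{-t/n}T^\upbeta_tf^n_\upbeta\,dt$ for every feedback $\upbeta$, with equality for a minimizing feedback $\upalpha_n$. Integrating against $\mu_\upbeta$ and minimizing over $\upbeta$ gives $\inf v_n\le nc_*$. Put $\bar c_n=\mu_{\upalpha_n}(f^n_{\upalpha_n})$ and
\[
w_n=v_n-n\bar c_n=\int_0^\infty e^{-t/n}\big(T^{\upalpha_n}_tf^n_{\upalpha_n}-\bar c_n\big)\,dt .
\]
Use $f^n\ge0$ and invariance for $t\le1$, and \eqref{eq:decay} for $t\ge1$. This yields
\[
w_n\ge-C\bar c_n,\qquad\|w_n\|_{L^1(\mu_{\upalpha_n})}\le C\bar c_n .
\]
In particular $(n-C)\bar c_n\le nc_*$, so $\limsup_n\bar c_n\le c_*$.

\textit{Step 2. (Passage to the limit)}\\
The lower bound on the densities in Lemma \ref{lem:point} shows that $(w_n)$ is bounded in $L^1_{\rm loc}$. Moreover $\cL_{\upalpha_n}w_n-w_n/n=\bar c_n-f^n_{\upalpha_n}$ is locally bounded, uniformly in $n$. By \cite[Theorems 9.20 and 9.11]{GT}, $(w_n)$ is bounded in every $W^{2,q}_{\rm loc}$. Along a subsequence, $\bar c_n\to c\le c_*$, and $w_n\to v$ in $C^1_{\rm loc}$ and weakly in $W^{2,q}_{\rm loc}$. Since $a$ does not depend on $\alpha$, the limit solves
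\[
\min_{\alpha\in A}\{\cL_\alpha v+f(\cdot,\alpha)\}=c\qquad\text{a.e.}
\]
It is bounded below, so after adding a constant we may assume $v\ge0$.

\textit{Step 3. (The corrector belongs to the domain)}\\
Let $\upalpha$ be any minimizing feedback. It\^o's formula, localization and Fatou's lemma give
\begin{equation}\label{eq:super}
T^\upalpha_tv+\int_0^tT^\upalpha_sf_\upalpha\,ds\le v+ct\qquad\text{everywhere}.
\end{equation}
In particular $T_3^\upalpha v$ is finite, so $v\in L^1(\mu_\upalpha)$ by \eqref{eq:minor}. Integrating \eqref{eq:super} against $\mu_\upalpha$ now gives $\mu_\upalpha(f_\upalpha)\le c$. Since $c\le c_*\le\mu_\upalpha(f_\upalpha)$, these three numbers coincide, and \eqref{eq:super} is an equality $\mu_\upalpha$-a.e. Thus
\[
T^\upalpha_tv-v=\int_0^tT^\upalpha_s(c_*-f_\upalpha)\,ds\qquad\text{in }L^1(\mu_\upalpha).
\]
This says that $v\in D(\cL^{(1)}_\upalpha)$ and $\cL^{(1)}_\upalpha v=c_*-f_\upalpha$. Letting $t\to\infty$ and using \eqref{eq:decay} gives the $L^1$ estimate. The function $u=-v$ has all the stated properties.
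\end{proof}

We end with the consequence of Proposition \ref{prop:gauss} announced in the introduction. Here $\Ent(g)=\mu(g\log g)-\mu(g)\log\mu(g)$.

\begin{corollary}\label{cor:lsi}
Let $a=I$. Let $b\in C^1$ satisfy (H2) with $\chi=2$, and \eqref{eq:osl} with an arbitrary constant $K$. Then $\|T_t\|_{2\to4}=1$ for large $t$, and $\Ent(f^2)\le C\mu(|\nabla f|^2)$ for all $f\in C_0^\infty(\R^m)$.
\end{corollary}

\begin{proof}
Integrating \eqref{eq:wang} with $t=1$ over $y\in B_1$ against $\mu$ gives \eqref{eq:rough}. By Proposition \ref{prop:gauss} and Lemma \ref{lem:compact}, $\|T_t-\Pi\|_{2\to4}\le\frac12$ for large $t$. The remaining steps are the known arguments of \cite{Gl} and \cite{RW}. With $\bar f=\mu(f)$ and $G=T_tf-\bar f$, we have $\|G\|_4\le\frac12\|f-\bar f\|_2$, and so
\[
\|T_tf\|_4^4\le\bar f^{\,4}+8\bar f^{\,2}\|G\|_2^2+3\|G\|_4^4\le\big(\bar f^{\,2}+\|f-\bar f\|_2^2\big)^2=\|f\|_2^4 .
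\]
By interpolation, $T_t$ is a contraction from $L^{1/(1-s/2)}(\mu)$ to $L^{1/(1-3s/4)}(\mu)$ for $0\le s\le1$. Differentiating at $s=0$ gives $\Ent(T_tf^2)\le\frac23\Ent(f^2)$. Integrating \eqref{eq:locallsi} against $\mu$ then yields $\Ent(f^2)\le3C_t\,\mu(|\nabla f|^2)$.
\end{proof}

For $m\ge2$, condition \eqref{eq:osl} cannot be replaced by linear growth in the logarithmic Sobolev inequality. The example of Theorem \ref{thm:loops} with $(\chi,\theta)=(2,1)$ is hyperbounded by Theorem \ref{thm:smooth}, yet it has no Poincar\'e inequality. With $\theta<2\chi-3$, the same construction gives a diffusion which satisfies \eqref{eq:ultra} and \eqref{eq:decay} and still has no Poincar\'e inequality.

\end{document}
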